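# A Nested Regularized Newton Method with Nearly Optimal Complexity under Gradient-Bounded Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ueda and Yamashita proved that a regularized Newton method without line search reaches $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-5/3})$ iterations if the Hessian is Lipschitz continuous and its negative curvature is at most $\kappa\|\nabla f\|^\delta$ with $\delta\ge 1/2$. To our knowledge, the best bound available for such functions is the general nonconvex bound $O(\epsilon^{-3/2})$. We improve it for every $\delta>1/2$ by a method whose only subproblems are regularized Newton equations. (a) The method converges globally, and with order $1+\delta$ under a local error bound. (b) For $1/2<\delta\le1$ it needs $\tilde O(\epsilon^{-(12-3\delta)/7})$ linear systems and derivative evaluations, independently of the dimension. (c) For $\delta=1$ and a compact level set it needs $\tilde O(\epsilon^{-2/7})$. We also prove a lower bound for all deterministic methods that matches (b) up to logarithmic factors.

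**Keywords** Regularized Newton methods, Nonconvex optimization, Global complexity bound, Acceleration, Lower bound

**Mathematics Subject Classification** 90C26, 90C60, 49M15

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and may be nonconvex. We judge a Newton-type method for (1.1) by three criteria:

- convergence of the gradients to zero from any starting point;
- the order of convergence near a solution;
- the global complexity bound, that is, the work needed to reach $\|\nabla f(x_k)\|\le\epsilon$.

We write $J_g$ for the first such index $k$, and $N_g$ for the total number of linear systems solved until then. In our method each system comes with one Hessian and at most two gradients, so $N_g$ also measures the number of evaluations.

The regularized Newton method takes the step $-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k)$. Ueda and Yamashita [14] globalized it by adjusting $\mu_k$ and obtained $J_g=O(\epsilon^{-2})$ for a Lipschitz continuous Hessian. Their sharper nonconvex result [14, Theorem 5.3] assumes along the iterates that

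$$\Lambda(x):=\max\bigl(0,-\lambda_{\min}(\nabla^2f(x))\bigr)\le\kappa\|\nabla f(x)\|^\delta .\tag{1.2}$$

It gives $J_g=O(\epsilon^{-(2+\delta)/(1+\delta)})$ for $\delta\le1/2$, and it remains at $O(\epsilon^{-5/3})$ for larger $\delta$.

Convex functions satisfy (1.2). So do, on compact sets and for some $\delta>0$, analytic functions whose Hessian is positive semidefinite at every stationary point [14, Proposition 5.1]. The function $\sum_i(x_i^5+x_i^6)$, which has degenerate saddle points, satisfies it with $\delta=3/4$. By the chain rule, it holds with $\delta=1$ for $f=\varphi\circ\Psi$ if $\varphi$ is convex and $\Psi$ has a uniformly surjective Jacobian and bounded second derivative.

Without (1.2), cubic regularization needs $O(\epsilon^{-3/2})$ iterations [12], which is optimal [3]. Regularized Newton methods with negative curvature steps attain this bound up to a logarithm [7] or exactly [17]. If the third derivative is also Lipschitz continuous, He and Zhang [8] obtain $\tilde O(\epsilon^{-4/3})$ from gradients and Hessians.

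For convex $f$, the regularized Newton method reduces the objective gap to $\epsilon$ in $O(\epsilon^{-1/2})$ iterations [6, 10]. The acceleration of Monteiro and Svaiter [11], refined in [5, 9], gives the optimal bound $O(\epsilon^{-2/7})$ [1].

We determine how much (1.2) helps when it is imposed on a neighborhood of the level set. Let $L$ be the Lipschitz constant of the Hessian and $\Delta:=f(x_0)-\inf f$. For $1/2<\delta\le1$, our main result (Theorem 5.2) is

$$N_g=\tilde O\Bigl(\Delta L^{2/7}\kappa^{3/7}\epsilon^{-\frac{12-3\delta}{7}}\Bigr).\tag{1.3}$$

The exponent falls from $3/2$ to $9/7$ as $\delta$ goes from $1/2$ to $1$. For $\delta>8/9$ it is smaller than the exponent $4/3$ of [8], with no assumption on third derivatives. Theorem 5.4 shows that the powers of $\Delta$, $L$, $\kappa$ and $\epsilon$ in (1.3) are optimal. Together with [12], these results identify the optimal deterministic, dimension-free exponent as $\min(3/2,(12-3\delta)/7)$ for all $0<\delta\le1$.

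Our method solves proximal subproblems by an accelerated scheme, as is done in [2] for first-order methods under a uniform bound on $\Lambda$. The scheme and its potential function come from [11]. As in [9], we prescribe its proximal parameter and amortize the inner work. The difficulty is that (1.2) controls the curvature well only where the gradient is small, whereas a long accelerated run may visit points with large gradients. We therefore nest short runs, and let them grow longer as the subproblems become more localized.

Section 2 presents the method and shows that it is well-defined. Sections 3 and 4 treat global and local convergence. Section 5 contains the upper and lower complexity bounds, and Section 6 has final remarks.

Norms are Euclidean or spectral, $B(x,r)$ is a closed ball, and $\log$ has base 2. The letter $C$ denotes positive absolute constants, and $\tilde O$ hides logarithmic factors. We put $g_k:=\nabla f(x_k)$ and $\Omega:=\{x\mid f(x)\le f(x_0)\}$.

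## 2 Proposed algorithm

The following assumption is in force until the end of Subsection 5.3.

**Assumption 1.**

(a) *$f$ is bounded below.*

(b) *There are $L,\kappa>0$ and $\delta\in[1/2,1]$ with the following property. For every $\bar x\in\Omega$ with $\nabla f(\bar x)\ne0$, the Hessian is $L$-Lipschitz continuous and (1.2) holds on $B(\bar x,R(\bar x))$, where $R(\bar x):=\|\nabla f(\bar x)\|^{1-\delta}/\kappa$.*

Part (b) holds if both conditions hold on $\mathbb R^n$. If $\Omega$ is compact and they hold on some neighborhood of $\Omega$, then (b) holds after $\kappa$ is enlarged. In that case an exponent larger than 1 can be replaced by 1.

Let $M_0:=2^{64}$ and

$$F_{\mu,c}(x):=f(x)+\frac\mu2\|x-c\|^2 .$$

**The Nested Regularized Newton Method**

**Step 0:** Choose $x_0$ and $\nu\ge2^{10}M_0^2\kappa$. Set $k:=0$.

**Step 1:** Stop if $g_k=0$. Otherwise set

$$\mu_k:=\nu\|g_k\|^\delta,\qquad r_k:=\frac{64\|g_k\|}{\mu_k},\qquad W_k:=B(x_k,r_k),\qquad Q_k:=2+\frac{8L\|g_k\|}{\mu_k^2}.$$

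**Step 2:** Compute $x_{k+1}:=\mathrm P(\mu_k,x_k,x_k,M_0,Q_k^{2/7})$. Increase $k$ by one and return to Step 1.

The procedure $\mathrm P(\mu,c,y,S,b)$ approximately minimizes $F:=F_{\mu,c}$ from the starting point $y$. The argument $S$ limits the length of an accelerated run, and $b$ is a forecast of the cost. A point $z$ is *acceptable* for this call if

$$z\in W_k\quad\text{and}\quad\|\nabla F(z)\|\le\frac\mu4\|z-y\| .\tag{2.1}$$

**Procedure $\mathrm P(\mu,c,y,S,b)$**

**Step P1:** If $\nabla^2f(y)+\mu I$ is nonsingular, compute $z:=y-(\nabla^2f(y)+\mu I)^{-1}\nabla F(y)$, and return $z$ if it is acceptable.

**Step P2:** Set $M:=\min(S,\max(M_0,b))$, $m:=\lceil6M\rceil$, $\lambda:=(M^2-1)\mu$, $u_0:=y$ and $i:=0$.

**Step P3 (cycle $i$):** Set $z_0:=v_0:=u_i$. For $j=1,\dots,m$, compute

$$\begin{aligned}
y_j&:=\frac{j-1}{j+1}z_{j-1}+\frac2{j+1}v_{j-1},\qquad c_j:=y_j+\frac{c-y_j}{M^2},\\
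z_j&:=\mathrm P\Bigl(M^2\mu,\;c_j,\;y_j,\;S\sqrt{\max(1,j/2)},\;2^{-2i/7}b/M\Bigr),\\
v_j&:=v_{j-1}-\frac j{2\lambda}\nabla F(z_j).
\end{aligned}$$

**Step P4:** Return $z_m$ if it is acceptable. Otherwise set $u_{i+1}:=z_m$, increase $i$ by one and return to Step P3.

We refer to the call that produces $z_j$ in cycle $i$ as the *child* $(i,j)$. Up to an additive constant, its objective function is

$$F_j(x):=F(x)+\frac\lambda2\|x-y_j\|^2 .$$

Each iteration first tries the ordinary regularized Newton step. No function value, eigenvalue or line search is used.

We now show that the recursion terminates. The first lemma turns (1.2) into an inequality of the type that defines primal-lower-nice functions [13].

**Lemma 2.1.** *Let $\bar x\in\Omega$, $G:=\|\nabla f(\bar x)\|>0$ and $R:=R(\bar x)$. Then, for all $x,z\in B(\bar x,R/8)$,*

$$f(z)\ge f(x)+\nabla f(x)^T(z-x)-\frac{2(G+\|\nabla f(x)\|)}{R}\|z-x\|^2 .\tag{2.2}$$

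**Proof.** Since $t^\delta\le1+t$ for $t\ge0$, condition (1.2) gives $\Lambda\le(G+\|\nabla f\|)/R$ on $B(\bar x,R)$. Put $\varrho:=R/2$ and $a:=3(G+\|\nabla f(x)\|)/R$. On the open ball $\|u\|<\varrho$, define

$$\psi(u):=-\frac{a\varrho^2}{2}\ln\Bigl(1-\frac{\|u\|^2}{\varrho^2}\Bigr),\qquad\phi(u):=f(x+u)-\nabla f(x)^Tu+\psi(u).$$

With $\theta:=a/(1-\|u\|^2/\varrho^2)\ge a$, we have $\nabla\psi(u)=\theta u$ and $\nabla^2\psi(u)\succeq\theta I$. At a stationary point $u$ of $\phi$ we have $\nabla f(x+u)=\nabla f(x)-\theta u$, and hence

$$\Lambda(x+u)\le\frac{G+\|\nabla f(x)\|+\theta\varrho}{R}\le\frac\theta3+\frac\theta2<\theta .$$

So $\nabla^2\phi\succ0$ at every stationary point of $\phi$.

The function $\phi$ tends to infinity at the boundary of the ball. Thus every trajectory of $\dot u=-\nabla\phi(u)$ stays in a compact set and accumulates at a stationary point. That point is asymptotically stable, so the trajectory converges to it. The basins of attraction are therefore disjoint open sets covering the ball. By connectedness there is only one stationary point, namely $u=0$, and it minimizes $\phi$.

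For $u=z-x$ we have $\|u\|\le\varrho/2$, so $-\ln(1-t)\le t/(1-t)$ gives $\psi(u)\le\frac23a\|u\|^2$. Now $\phi(u)\ge\phi(0)$ yields (2.2). □

For the rest of this section, fix $k$ with $x_k\in\Omega$ and $g_k\neq0$, and write $W:=W_k$ and $r:=r_k$. The subproblems need not be convex on $W$, but they satisfy the strong convexity inequality at points with moderate gradient.

**Lemma 2.2.** *Let $\mu\ge\mu_k$, $c\in W$ and $F=F_{\mu,c}$. Suppose that*

$$x\in W,\qquad\|\nabla F(x)\|\le M_0^2\mu r.\tag{2.3}$$

*Then*

$$F(z)\ge F(x)+\nabla F(x)^T(z-x)+\frac\mu4\|z-x\|^2,\quad\forall z\in W.\tag{2.4}$$

*Moreover, if $p\in W$ is stationary for $F$, then $\|x-p\|\le2\|\nabla F(x)\|/\mu$.*

**Proof.** With $R:=R(x_k)$ we have $r=64\kappa R/\nu\le R/(16M_0^2)$. Hence $W\subseteq B(x_k,R/8)$ and

$$\|g_k\|+\|\nabla f(x)\|\le\frac{\mu r}{64}+M_0^2\mu r+2\mu r\le2M_0^2\mu r\le\frac{\mu R}8 .$$

The coefficient in (2.2), with $\bar x=x_k$, is thus at most $\mu/4$. This proves (2.4). The last claim follows by adding (2.4) for the pairs $(x,p)$ and $(p,x)$. □

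In particular, a stationary point of $F$ in $W$ is unique and minimizes $F$ on $W$.

We say that a call $\mathrm P(\mu,c,y,S,b)$ is *admissible* if $\mu\ge\mu_k$, $c\in W$, $S\ge M_0$, $b>0$, and $F_{\mu,c}$ has a stationary point $p$ such that $\rho:=\|y-p\|$ satisfies

$$B(y,30\rho)\subseteq\operatorname{int}W,\qquad S^2\rho\le M_0^2r/32.\tag{2.5}$$

For such a call we put $q:=4L\rho/\mu$. Quantities of the child $(i,j)$ carry the subscript $ij$.

**Lemma 2.3.** *For an admissible call, the following statements hold.*

(a) *Every acceptable $z$ satisfies (2.3) and $\frac23\rho\le\|z-y\|\le2\rho$.*

(b) *If $q\le1$, then the call returns in Step P1.*

**Proof.** (a) By (2.1), $\|\nabla F(z)\|\le\mu r/2$. Lemma 2.2 and (2.1) then give $\|z-p\|\le\frac12\|z-y\|$. Both bounds follow from the triangle inequality.

(b) Inequality (2.4) at the interior point $p$ gives $\nabla^2F(p)\succeq\frac\mu2I$. Since $L\rho\le\mu/4$, we get $\nabla^2F(y)\succeq\frac\mu4I$. The Newton point $z$ satisfies

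$$\|z-p\|\le\frac4\mu\bigl\|\nabla F(p)-\nabla F(y)-\nabla^2F(y)(p-y)\bigr\|\le\frac{2L\rho^2}\mu\le\frac\rho2 .$$

Hence $\|z-y\|\le\frac32\rho$, $z\in W$, and $\|\nabla F(z)\|\le\frac L2\|z-y\|^2\le\frac3{16}\mu\|z-y\|$. □

The next lemma shows that admissibility passes to the children, and that most of them start much closer to their solutions.

**Lemma 2.4.** *Every admissible call terminates. If it reaches Step P2, then it runs at most $\log M+5$ cycles, all its children are admissible, and in each cycle $i$,*

$$\sum_{j=1}^mj^2\rho_{ij}^2\le16\cdot4^{-i}\rho^2 .\tag{2.6}$$

**Proof.** We use induction on the least integer $l\ge0$ with $q\le4^l$. Lemma 2.3 (b) covers $l=0$. For $l\geq 1$, an admissible child with $\rho_{ij}\le\rho$ has $q_{ij}\le q/M^2\le4^{l-1}$, so it terminates.

Consider a cycle $i$ with $\sigma:=\|u_i-p\|\le2^{-i}\rho$. This inequality holds for $i=0$. Let $a_j:=j/(2\lambda)$ and $A_j:=j(j+1)/(4\lambda)$, so that

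$$A_j=A_{j-1}+a_j,\qquad\lambda a_j^2\le A_j,\qquad A_jy_j=A_{j-1}z_{j-1}+a_jv_{j-1}.$$

We prove by induction on $j$ that

$$E_j:=A_j(F(z_j)-F(p))+\tfrac12\|v_j-p\|^2\le\tfrac12\sigma^2,\qquad\|z_j-p\|\le4\sigma.\tag{2.7}$$

This is clear for $j=0$. Suppose that it holds for $j-1$. By (2.5), $B(p,29\rho)\subseteq\operatorname{int}W$. Thus $F(z_{j-1})\ge F(p)$, which gives $\|v_{j-1}-p\|\le\sigma$ and $\|y_j-p\|\le4\sigma$. In particular $y_j,c_j\in W$.

For any $z$ satisfying (2.3), put

$$E(z):=A_j(F(z)-F(p))+\tfrac12\|v_{j-1}-a_j\nabla F(z)-p\|^2\ge0 .$$

Apply (2.4) at $z$ to the points $z_{j-1}$ and $p$, with weights $A_{j-1}$ and $a_j$. This gives

$$\begin{aligned}
E(z)-E_{j-1}&\le\nabla F(z)^T(A_jz-A_{j-1}z_{j-1}-a_jv_{j-1})+\tfrac12a_j^2\|\nabla F(z)\|^2\\
&\le A_j\nabla F(z)^T(z-y_j)+\frac{A_j}{2\lambda}\|\nabla F(z)\|^2\\
&=\frac{A_j}{2\lambda}\bigl(\|\nabla F_j(z)\|^2-\lambda^2\|z-y_j\|^2\bigr).
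\end{aligned}\tag{2.8}$$

*Admissibility of the child.* Let $p_j$ minimize $F_j$ on $W$. From $F_j(p_j)\le F_j(p)$ and $F(p_j)\ge F(p)$ we obtain

$$\rho_{ij}=\|p_j-y_j\|\le\|p-y_j\|\le4\sigma.$$

Hence $p_j$ is interior and $\nabla F_j(p_j)=0$. Moreover, $\|\nabla F(p_j)\|=\lambda\rho_{ij}\le4S^2\mu\rho$, so $p_j$ satisfies (2.3). Taking $z=p_j$ in (2.8) yields $\rho_{ij}\le2\sigma/\sqrt{j(j+1)}$. Also $\rho_{i1}\le\|p-y_1\|=\sigma$. Consequently,

$$\rho_{ij}\le\sigma\min(1,2/j).\tag{2.9}$$

This gives $S_{ij}^2\rho_{ij}\le S^2\rho$, and hence the second condition in (2.5).

If $(i,j)=(0,1)$, then $y_j=y$ and $\rho_{ij}\le\rho$. Otherwise $\rho_{ij}\le2\rho/\sqrt6\le\frac56\rho$ and $\|y_j-y\|\le5\rho$. In both cases $B(y_j,30\rho_{ij})\subseteq B(y,30\rho)$. Thus the child is admissible and terminates.

*Proof of (2.7).* Put $t_j:=\|z_j-y_j\|$. Lemma 2.3 (a) and (2.1), applied to the child, give $\frac23\rho_{ij}\le t_j\le2\rho_{ij}$ and

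$$\|\nabla F_j(z_j)\|\le\tfrac14M^2\mu t_j\le\tfrac13\lambda t_j,\qquad\|\nabla F(z_j)\|\le\tfrac54M^2\mu t_j\le\tfrac52S^2\mu\rho.\tag{2.10}$$

So $z_j$ satisfies (2.3), and (2.8) gives

$$E_j\le E_{j-1}-\tfrac19j(j+1)t_j^2 .\tag{2.11}$$

By (2.9), $A_jt_j\le a_j(j+1)\rho_{ij}\le3a_j\sigma$. Therefore

$$A_j\|z_j-p\|\le A_{j-1}\|z_{j-1}-p\|+a_j\|v_{j-1}-p\|+A_jt_j\le4A_j\sigma,$$

and (2.7) holds for $j$.

*End of the cycle.* Summing (2.11) gives $\sum_jj^2t_j^2\le\frac92\sigma^2$. Since $\rho_{ij}\le\frac32t_j$, (2.6) follows. By (2.4) at $p$ and (2.7),

$$\frac\mu4\|z_m-p\|^2\le\frac{\sigma^2}{2A_m}\le\frac{\mu\sigma^2}{18}.$$

Hence $\|z_m-p\|\le\sigma/2\le2^{-i-1}\rho$, as the next cycle requires, and $\|z_m-y\|\ge\rho/2$. By (2.9) and (2.10), $\|\nabla F(z_m)\|\le5M^2\mu\sigma/m\le2^{-i}M\mu\rho$. Thus $z_m$ is acceptable as soon as $2^i\ge8M$. □

**Theorem 2.1.** *If $x_k\in\Omega$ and $g_k\ne0$, then the call in Step 2 is admissible, with $\rho\le2\|g_k\|/\mu_k$ and $q\le Q_k$. In particular, $x_{k+1}$ is well-defined.*

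**Proof.** For $F=F_{\mu_k,x_k}$ we have $\|\nabla F(x_k)\|=\mu_kr/64$. By (2.4), $F>F(x_k)$ on the boundary of $W$, so $F$ has an interior stationary point. Lemma 2.2 gives $\rho\le2\|g_k\|/\mu_k=r/32$. This implies (2.5) with $S=M_0$, and also $q\le Q_k$. Termination follows from Lemma 2.4. □

## 3 Global convergence

Let $d_k:=x_{k+1}-x_k$. We begin with the progress of one iteration.

**Lemma 3.1.** *If $x_k\in\Omega$ and $g_k\ne0$, then*

$$\|g_{k+1}\|\le\tfrac54\mu_k\|d_k\|\le5\|g_k\|,\qquad f(x_k)-f(x_{k+1})\ge\frac{\|g_{k+1}\|^2}{4\mu_k}.$$

**Proof.** Condition (2.1) reads $\|g_{k+1}+\mu_kd_k\|\le\frac14\mu_k\|d_k\|$. Lemma 2.3 (a) and Theorem 2.1 give $\|d_k\|\le4\|g_k\|/\mu_k$. This proves the first two inequalities.

For $F=F_{\mu_k,x_k}$, inequality (2.4) at $x_{k+1}$ and (2.1) give $F(x_k)\ge F(x_{k+1})$. Hence

$$f(x_k)-f(x_{k+1})\ge\frac{\mu_k}2\|d_k\|^2\ge\frac{8\|g_{k+1}\|^2}{25\mu_k}.\qquad□$$

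By induction, all iterates are well-defined and lie in $\Omega$.

**Theorem 3.1.** *Either the method stops at a stationary point, or $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that it does not stop. Since $f$ is bounded below, $\eta_k:=2\sqrt{\nu(f(x_k)-f(x_{k+1}))}$ tends to $0$. By Lemma 3.1,

$$\|g_{k+1}\|\le\eta_k\|g_k\|^{\delta/2}\le\eta_k\max(1,\|g_k\|).$$

This shows first that $\{\|g_k\|\}$ is bounded, and then that it tends to $0$. □

## 4 Local convergence

The superlinear convergence of [14] is retained, and the recursion eventually becomes unnecessary. Let $X^*$ be the set of stationary points of $f$, and suppose that the method does not stop.

**Assumption 2.** *There are $x^*\in X^*$ and $\kappa_1,\omega>0$ such that $\kappa_1\operatorname{dist}(x,X^*)\le\|\nabla f(x)\|$ on $B(x^*,\omega)$.*

**Lemma 4.1.** *Let Assumption 2 hold and $x_k\in B(x^*,\omega)$. Then the call in Step 2 satisfies*

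$$\|d_k\|\le\frac{6\|g_k\|}{\kappa_1},\qquad\|g_{k+1}\|\le\frac{8\nu}{\kappa_1}\|g_k\|^{1+\delta},\qquad q\le\frac{12L}{\kappa_1\nu}\|g_k\|^{1-\delta}.$$

**Proof.** Let $\bar x$ be a point of $X^*$ nearest to $x_k$, and put $t:=\|x_k-\bar x\|\le\|g_k\|/\kappa_1$. If $\bar x\notin W_k$, then $\rho\le r_k<t$. Otherwise $\|\nabla F_{\mu_k,x_k}(\bar x)\|=\mu_kt\le\mu_kr_k$, and Lemma 2.2 gives $\|\bar x-p\|\le2t$. In both cases $\rho\le3t$. The claims follow from $\|d_k\|\le2\rho$, Lemma 3.1 and $q=4L\rho/\mu_k$. □

**Theorem 4.1.** *Let Assumption 2 hold, and let some iterate be sufficiently close to $x^*$. Then $\{x_k\}$ converges to a stationary point, and $\|g_{k+1}\|=O(\|g_k\|^{1+\delta})$. If $\delta<1$ or $\nu\ge12L/\kappa_1$, then every sufficiently late iteration solves just one linear system.*

**Proof.** An iterate close enough to $x^*$ satisfies

$$16\nu\|g_k\|^\delta\le\kappa_1,\qquad\|x_k-x^*\|+12\|g_k\|/\kappa_1\le\omega .$$

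By Lemma 4.1, $\|g_{k+1}\|\le\|g_k\|/2$, and both inequalities pass to $x_{k+1}$. Hence the lemma applies to all later iterates, and $\sum_k\|d_k\|<\infty$. Under either additional condition, eventually $q\le1$, and Lemma 2.3 (b) applies. □

**Remark 4.1.** For $\delta=1$ the convergence is quadratic, as it is for cubic regularization under a local error bound [15].

## 5 Global complexity bound

We first bound the cost of one iteration. We then count the iterations, in general and for $\delta=1$ with a compact level set. The last subsection gives the lower bound.

### 5.1 Cost of one iteration

The calls made in iteration $k$ form a finite tree whose nodes are all admissible. Each node treats one linear system. Let $l_k$ be the number of nodes. We give each call the weight

$$w:=b+q^{1/2}b^{-3/4}.$$

**Lemma 5.1.** *An admissible call that reaches Step P2 has at most $8M\log M$ children, and*

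$$\sum_{i,j}q_{ij}^{1/2}\le30M^{-3/4}q^{1/2},\tag{5.1}$$

$$\sum_i\sum_{j\le J}w_{ij}\le30(J/M)^{1/4}w,\quad\forall J\in[1,7M].\tag{5.2}$$

**Proof.** The number of children is at most $7M(\log M+5)\le8M\log M$. By Hölder's inequality, (2.6) and $\sum_{j\le J}j^{-2/3}\le3J^{1/3}$,

$$\sum_{j\le J}\rho_{ij}^{1/2}\le\Bigl(\sum_jj^2\rho_{ij}^2\Bigr)^{1/4}\Bigl(\sum_{j\le J}j^{-2/3}\Bigr)^{3/4}\le5\cdot2^{-i/2}J^{1/4}\rho^{1/2}.$$

Since $q_{ij}=4L\rho_{ij}/(M^2\mu)$, it follows that

$$\sum_{j\le J}q_{ij}^{1/2}\le5\cdot2^{-i/2}J^{1/4}M^{-1}q^{1/2}.$$

Taking $J=7M$ and summing over $i$ gives (5.1). Next, $b_{ij}=2^{-2i/7}b/M$ and $\sum_{i\ge0}2^{-2i/7}<6$, so

$$\sum_i\sum_{j\le J}q_{ij}^{1/2}b_{ij}^{-3/4}\le30(J/M)^{1/4}q^{1/2}b^{-3/4},\qquad\sum_i\sum_{j\le J}b_{ij}\le6(J/M)b .$$

Because $6(J/M)\le30(J/M)^{1/4}$ for $J\le7M$, we obtain (5.2). □

We say that a call is *small* if $b\le S$, and *large* otherwise.

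**Lemma 5.2.** *The subtree rooted at a small admissible call has at most $1+Cw\log(2+b)$ nodes.*

**Proof.** We distinguish two cases.

*Case (i): $b\le M_0$.* Then $M=M_0$ throughout the subtree. By (5.1), the sum of $q^{1/2}$ at least halves from each generation to the next, so its total over the subtree is at most $2q^{1/2}$. A node with children has $q>1$ by Lemma 2.3 (b). Hence there are at most $2q^{1/2}$ such nodes, and at most $1+Cq^{1/2}$ nodes in all. Finally, $q^{1/2}\le M_0^{3/4}w$.

*Case (ii): $M_0<b\le S$.* Then $M=b$, and every child falls under Case (i). By Lemma 5.1, the number of nodes is at most

$$1+\sum_{i,j}\bigl(1+Cq_{ij}^{1/2}\bigr)\le1+8b\log b+30Cq^{1/2}b^{-3/4}.\qquad□$$

At a large call, the total weight can grow by a constant factor. The next proof offsets this against the growth of $S$.

**Theorem 5.1.** *Every iteration satisfies $l_k\le CQ_k^{2/7}\log^{25}Q_k$.*

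**Proof.** Write $Q:=Q_k$, and let $\Phi:=w/\log^{24}S$ for each call. Consider a large call with children. It has $M=S$.

By (5.2), its children with $j\le2\sqrt M$ have total weight at most $36M_0^{-1/8}w\le w/4$, and they satisfy $S_{ij}\ge S$. Its other children have total weight at most $30\cdot7^{1/4}w\le49w$, and they satisfy $S_{ij}\ge S^{5/4}$. Since $49(4/5)^{24}<1/4$,

$$\sum_{i,j}\Phi_{ij}\le\Phi/2 .\tag{5.3}$$

Let $\mathcal A$ consist of the root and all children of large calls. Along each branch, $b$ decreases and $S$ does not decrease. Thus the parent of a large call is large, and $\mathcal A$ contains every large call. By (5.3), $\sum_{\mathcal A}\Phi$ is at most twice the value of $\Phi$ at the root.

By Theorem 2.1, the root has weight at most $Q^{2/7}+Q^{1/2}Q^{-3/14}=2Q^{2/7}$. A large call has $S<b\le Q^{2/7}$, so its children have $S_{ij}\le2S^{3/2}\le2Q$. Hence $\log S\le C\log Q$ on $\mathcal A$, and

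$$\sum_{\mathcal A}w\le CQ^{2/7}\log^{24}Q.\tag{5.4}$$

A large call has $M<b\le\min(w,Q)$, and so at most $8w\log Q$ children. Therefore $|\mathcal A|\le1+8\log Q\sum_{\mathcal A}w$. Every node outside $\mathcal A$ descends from a small call in $\mathcal A$. Lemma 5.2 now gives

$$l_k\le|\mathcal A|+C\log Q\sum_{\mathcal A}w,$$

and the result follows from (5.4). □

### 5.2 General nonconvex case

We can now prove the main theorem. Ratios of consecutive gradient norms are handled by the arithmetic–geometric mean inequality, as in [6].

**Theorem 5.2.** *Let Assumption 1 hold, let $0<\epsilon<\|g_0\|$, and put $Q:=2+8L\nu^{-2}\epsilon^{1-2\delta}$. Then*

$$J_g\le1+\log\frac{\|g_0\|}\epsilon+8\nu\Delta\epsilon^{\delta-2},\qquad N_g\le CJ_g\,Q^{2/7}\log^{25}Q.\tag{5.5}$$

*In particular, if $1/2<\delta\le1$ and $\nu=2^{10}M_0^2\kappa$, then for all sufficiently small $\epsilon$,*

$$N_g\le C\Delta L^{2/7}\kappa^{3/7}\epsilon^{-\frac{12-3\delta}7}\log^{25}Q.$$

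**Proof.** By Theorem 3.1, $J_g$ is finite. Put $K:=J_g-1$, so that $\|g_k\|>\epsilon$ for $0\le k\le K$. If $K<\log(\|g_0\|/\epsilon)$, the first bound holds. Otherwise Lemma 3.1 gives

$$\Delta\ge\sum_{k=0}^{K-1}\frac{\|g_{k+1}\|^2}{4\nu\|g_k\|^\delta}\ge\frac{\epsilon^{2-\delta}}{4\nu}\sum_{k=0}^{K-1}\Bigl(\frac{\|g_{k+1}\|}{\|g_k\|}\Bigr)^\delta\ge\frac{\epsilon^{2-\delta}}{4\nu}K\Bigl(\frac\epsilon{\|g_0\|}\Bigr)^{\delta/K}\ge\frac{K\epsilon^{2-\delta}}{8\nu},$$

and the first bound holds again. Since $\delta\ge1/2$, we have $Q_k\le Q$ for $k\le K$. Theorem 5.1 gives the second bound.

For $\delta>1/2$ and small $\epsilon$, we have $\kappa^2\epsilon^{2\delta-1}\le L$ and $1+\log(\|g_0\|/\epsilon)\le\kappa\Delta\epsilon^{\delta-2}$. With the stated $\nu$, these imply $Q\le3L\kappa^{-2}\epsilon^{1-2\delta}$ and $J_g\le C\kappa\Delta\epsilon^{\delta-2}$. Substitution into (5.5) proves the last claim. □

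### 5.3 The case $\delta=1$ with a compact level set

Here the exponent $2/7$ of convex optimization is reached, although $f$ may have many local minima with different values.

**Theorem 5.3.** *Let Assumption 1 hold with $\delta=1$, and let $\Omega$ be compact. Then, as $\epsilon\to0$,*

$$J_g=O(\log\epsilon^{-1}),\qquad N_g=O(\epsilon^{-2/7}\log^{26}\epsilon^{-1}).$$

**Proof.** Cover $\Omega$ by finitely many subsets of diameter at most $1/(8\kappa)$. If $x$ and $z$ lie in the same subset and $\nabla f(x)\ne0$, then Lemma 2.1 with $\bar x=x$ and $R=1/\kappa$ gives

$$f(x)-f(z)\le\|\nabla f(x)\|/\kappa.\tag{5.6}$$

Call an index $k<J_g$ *slow* if $\|g_{k+1}\|\ge\|g_k\|/2$. For a slow index, Lemma 3.1 gives $f(x_k)-f(x_{k+1})\ge\|g_k\|/(16\nu)$. Hence $\epsilon<\|g_k\|\le16\nu\Delta$. This range is covered by $O(\log\epsilon^{-1})$ intervals of the form $(t,2t]$.

Let $k_1<\dots<k_s$ be slow indices whose iterates lie in one subset and whose gradient norms lie in one such interval. By the monotonicity of $f(x_k)$ and (5.6),

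$$(s-1)\frac t{16\nu}\le f(x_{k_1})-f(x_{k_s})\le\frac{2t}\kappa .$$

So $s\le1+32\nu/\kappa$, and the total number $\bar s$ of slow indices is $O(\log\epsilon^{-1})$.

A slow iteration multiplies the gradient norm by at most 5, and any other iteration at least halves it. Thus $\epsilon<\|g_{J_g-1}\|\le10^{\bar s}2^{1-J_g}\|g_0\|$, which gives $J_g=O(\log\epsilon^{-1})$. The bound on $N_g$ follows from (5.5). □

**Remark 5.1.** The constant in Theorem 5.3 involves a covering number of $\Omega$ and may depend on $n$. The bounds in Theorem 5.2 depend on neither.

### 5.4 Lower bound

By a *deterministic method* we mean a rule that starts at $0$ and chooses each evaluation point from the values of $f$ and its derivatives of all orders at the earlier points. Our hard function combines a convex chain of differences, as in [1], with nonconvex potentials of one variable, as in [4]. There is one potential for each block of coordinates, as in the first-order construction of [16].

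Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $C_0:=\max(2\sup|\chi'|,10\sup|\chi''|)$ and

$$\beta(t):=2\chi(-t-1)+2\chi(t-1)-2\chi(t-7),$$

$$\ell(t):=\int_0^t\chi(s-4)\,ds,\qquad\Upsilon(t):=-\int_0^t\beta(s)\,ds .$$

Then $0\le\beta\le2$. Moreover, $\beta=0$ on $[-1,1]\cup[8,\infty)$, and $\beta=2$ on $(-\infty,-2]\cup[2,7]$. The function $\ell$ is convex and nonnegative. We have $\Upsilon\ge-14$ and $\Upsilon''\ge-C_0$, and $\Upsilon''\ge0$ outside $(1,2)$.

Let $T,N$ be positive integers and $K:=TN$. We call the indices $N,2N,\dots,TN$ *knots*. For $\xi\in\mathbb R^K$, put $\zeta_0:=7$, $\zeta_i:=\xi_i$ at knots, and $\zeta_i:=\sqrt N\xi_i$ at the other indices. Define

$$h(\xi):=\frac1N\sum_{i=1}^K\ell\bigl(N(\zeta_{i-1}-\zeta_i)\bigr)+\sum_{t=1}^T\Upsilon(\zeta_{tN}).$$

**Lemma 5.3.** *The function $h$ has the following properties.*

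(a) *$h(0)-\inf h\le21T$ and $\|\nabla h(0)\|=\sqrt N$.*

(b) *$\nabla^2h\succeq-C_0I$, and $\nabla^2h$ is Lipschitz continuous with constant $C_0N^{7/2}$.*

(c) *If $\|\nabla h(\xi)\|\le1/2$, then $\xi_i>7$ at every knot and $\nabla^2h(\xi)\succeq0$.*

(d) *If $\xi_i=\dots=\xi_K=0$, then near $\xi$ the function $h$ depends only on the first $i$ coordinates.*

**Proof.** Let $\tau_i:=\chi(N(\zeta_{i-1}-\zeta_i)-4)\in[0,1]$ and $\tau_{K+1}:=0$. Then

$$\partial_ih=\begin{cases}\tau_{i+1}-\tau_i-\beta(\zeta_i)&\text{at knots},\\ \sqrt N(\tau_{i+1}-\tau_i)&\text{otherwise}.\end{cases}\tag{5.7}$$

(a) We have $h(0)=\ell(7N)/N\le7$ and $h\ge-14T$. At $\xi=0$, we have $\tau_1=1$ and all other $\tau_i$ vanish.

(b) The first sum in $h$ is convex, which gives the lower bound on the Hessian. The arguments of $\ell$ form an affine function of $\xi$ whose linear part has norm at most $2N^{3/2}$. So the Hessian of the first sum has Lipschitz constant at most $N^{-1}(2N^{3/2})^3\sup|\chi''|$. The second sum adds at most $2\sup|\chi''|$.

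(c) By (5.7), $\beta(\zeta_i)\le3/2$ at every knot, so $\zeta_i\in(-2,2)\cup(7,\infty)$ there. Suppose that some knot has its value in $(-2,2)$, and let $tN$ be the first one.

Then $\zeta_{(t-1)N}-\zeta_{tN}>5$, so $\tau_i=1$ for some $i$ with $(t-1)N<i\le tN$. If $t<T$, then $\zeta_{tN}-\zeta_{(t+1)N}<4$, so $\tau_j=0$ for some $j$ with $tN<j\le(t+1)N$. If $t=T$, take $j=K+1$.

The indices $i,\dots,j-1$ consist of the knot $tN$ and fewer than $2N$ indices that are not knots. By (5.7), $\beta\ge0$ and the Cauchy–Schwarz inequality,

$$1=\sum_{l=i}^{j-1}(\tau_l-\tau_{l+1})\le|\partial_{tN}h|+\frac1{\sqrt N}\sum_{i\le l<j,\;l\ne tN}|\partial_lh|\le\sqrt3\,\|\nabla h(\xi)\|<1 .$$

This is a contradiction. So all knot values exceed 7, and $\Upsilon''\ge0$ at those values.

(d) Both $\ell$ and $\Upsilon$ vanish near $0$. Hence every term of $h$ that involves a coordinate with index larger than $i$ vanishes near $\xi$. □

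It remains to rescale $h$ and hide its coordinates by the standard resisting-oracle argument (see [3]).

**Theorem 5.4.** *Let $L,\kappa,\Delta>0$ and $0<\delta\le1$, and let $\epsilon$ be sufficiently small. For every deterministic method there are $n$ and $f\in C^\infty(\mathbb R^n)$ with the following properties.*

(a) *$\nabla^2f$ is $L$-Lipschitz continuous, and (1.2) holds on $\mathbb R^n$.*

(b) *$f(0)-\inf f\le\Delta$ and $\|\nabla f(0)\|\le1$.*

(c) *$\|\nabla f\|>\epsilon$ at each of the first $K$ evaluation points, where*

$$K\ge C^{-1}\Delta\min\Bigl(L^{2/7}\kappa^{3/7}\epsilon^{-\frac{12-3\delta}7},\;L^{1/2}\epsilon^{-\frac32}\Bigr).$$

**Proof.** Set

$$a:=\max\Bigl(\frac{2C_0\epsilon^{1-\delta}}\kappa,\sqrt{\frac{2C_0\epsilon}L}\Bigr),\qquad N:=\Bigl\lfloor\Bigl(\frac{La^2}{2C_0\epsilon}\Bigr)^{2/7}\Bigr\rfloor,\qquad T:=\Bigl\lfloor\frac\Delta{42\epsilon a}\Bigr\rfloor .$$

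Then $N\ge1$. Since $a$ stays bounded as $\epsilon\to0$, we have $T\ge1$ and $2\epsilon\sqrt N\le1$ for small $\epsilon$. Let $K:=TN$ and $n:=2K$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_K\in\mathbb R^n$, put

$$f(x):=2\epsilon a\,h(U^Tx/a).$$

Lemma 5.3 (a) gives (b). By Lemma 5.3 (b), $\nabla^2f$ has Lipschitz constant $2\epsilon C_0N^{7/2}/a^2\le L$.

Note that $\|\nabla f(x)\|=2\epsilon\|\nabla h(U^Tx/a)\|$. If $\|\nabla f(x)\|\le\epsilon$, then $\Lambda(x)=0$ by Lemma 5.3 (c). Otherwise

$$\Lambda(x)\le2\epsilon C_0/a\le\kappa\epsilon^\delta\le\kappa\|\nabla f(x)\|^\delta .$$

This proves (a) for every $U$.

We choose $U$ while the method runs. When it selects its $i$th point $x^{(i)}$, $i\le K$, take a unit vector $u_i$ orthogonal to $x^{(1)},\dots,x^{(i)}$ and $u_1,\dots,u_{i-1}$. This is possible because $n=2K$. Then $u_j^Tx^{(i)}=0$ for all $j\ge i$. By Lemma 5.3 (d), the value and derivatives of $f$ at $x^{(i)}$ are determined by $u_1,\dots,u_i$. Thus later choices agree with all earlier answers.

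Since $u_K^Tx^{(i)}=0$, Lemma 5.3 (c) gives $\|\nabla f(x^{(i)})\|>\epsilon$ for $i\le K$. Finally, $K=TN\ge C^{-1}\Delta L^{2/7}\epsilon^{-9/7}a^{-3/7}$, and inserting $a$ gives (c). □

## 6 Concluding remarks

Under the curvature condition of Ueda and Yamashita with $1/2<\delta\le1$, the deterministic dimension-free complexity of finding an $\epsilon$-stationary point is $\Delta L^{2/7}\kappa^{3/7}\epsilon^{-(12-3\delta)/7}$ up to logarithmic factors. It is attained by a method that solves only regularized Newton equations. For $\delta\le1/2$, the condition does not improve the exponent $3/2$.

The method uses $\delta$ and upper bounds on $L$ and $\kappa$, and it needs (1.2) near the level set rather than only at the iterates. Its absolute constants and the power of the logarithm are large and have not been optimized, so we make no claim about practical efficiency. We leave open whether the logarithmic factor can be removed.
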